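\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\unit}{[0,1]}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\sfat}{\mathrm{sfat}}
\newcommand{\conv}{\mathrm{conv}}
\newtheorem{them}{Theorem}[section]
\newtheorem{cor}[them]{Corollary}
\newtheorem{defin}[them]{Definition}
\newtheorem{prop}[them]{Proposition}
\newtheorem{example}[them]{Example}
\newtheorem{lemma}[them]{Lemma}

\title{Bounding the Sample Compression Size of a Function Class
by a Polynomial in its Fat Shattering Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample compression scheme for a function class recovers any of its members,
up to a small error at every point of a finite sample, from a bounded number of
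sample points and bits. The known bounds on that number in terms of the Fat
Shattering dimension are exponential.

Our main result is that a class with Fat Shattering dimension $d$ at scale
$\gamma$ has a scheme of size $d^2$ and accuracy $\gamma d$, both up to
logarithmic factors. This gives schemes of polynomial size, at every accuracy,
whenever the dimension grows at most like $\gamma^{-p}$ with $p<1$. The proof
establishes a stronger property, which survives continuous logic connectives and
convex hulls. Polynomial schemes therefore also exist for many classes of faster
growth, including the convex hull of any VC class and neural networks of bounded
depth and weight built over it.

We also show that our method requires exponential size if no growth condition is
imposed. Whether every function class has a polynomial scheme remains open.
\end{abstract}

\tableofcontents

\section{Introduction}

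Suppose that a quantity has been measured at a large number of sites, and that
the measurements follow some function from a known class $\F$. We would like to
keep only a few sites and a short note, from which all the measurements can be
recomputed to within $\epsilon$. How much must be kept? The answer should depend
on the complexity of $\F$ and not on the number of sites.

For concept classes, this is the sample compression problem of Littlestone and
Warmuth \cite{lw}. A bound exponential in the Vapnik-Chervonenkis (VC) dimension
was proved by Moran and Yehudayoff \cite{my}, and a nearly quadratic one has
recently been proved by Cai et al.\ \cite{cai}. For function classes, the
natural parameter is the Fat Shattering dimension, and the bound in terms of it
has remained exponential \cite{hks}. This report gives polynomial bounds. They
apply in particular to composition function classes, which are built with a
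continuous logic connective and whose Fat Shattering dimension was estimated by
Duan \cite{duan}.

\subsubsection*{Report outline}

Sections 2 and 3 give the definitions, two standard tools, and the earlier
results. Section 4 contains the main result: a class with $\fat_\gamma(\F)=d$ can
be compressed to size about $d^2$ with accuracy about $\gamma d$. We prove it by
showing that a few sample points determine a finite list of functions from which
a \emph{random} member of $\F$ can be approximated at every sample point.

Section 5 shows that this property passes through connectives and convex hulls.
Section 6 gives an example on which the method, used at a fixed ratio between
scale and accuracy, needs exponentially many points. We do not obtain a
polynomial bound for all function classes, and Section 7 states what is left.

\section{Brief Overview of Shattering and Covering}

Let $X$ be a set. A \emph{function class} is a nonempty set $\F$ of functions
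$X\to\unit$. All our probability measures have finite support, so no
measurability assumptions are needed. The letters $C,C_0,C_1$ denote absolute
constants, and $C$ may change from one statement to the next.

\begin{defin}
The class $\F$ \emph{$\gamma$-shatters} points $x_1,\ldots,x_n$ if there are
numbers $c_1,\ldots,c_n$ such that each sign vector $e\in\{-1,1\}^n$ is realized
by some $f\in\F$, in the sense that $e_i(f(x_i)-c_i)\geq\gamma$ for all $i$. The
\emph{Fat Shattering dimension} $\fat_\gamma(\F)$ is the supremum of such $n$.
\end{defin}

Let $N(\F,\alpha,m)$ be the least $N$ with the following property: on any set of
at most $m$ points there are $N$ functions such that every $f\in\F$ is within
$\alpha$ of one of them at all of these points. We use this consequence of a
theorem of Alon, Ben-David, Cesa-Bianchi and Haussler.

\begin{them}[\cite{abch}; see {\cite[Theorem 12.8]{ab}}]\label{cover}
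If $0<\gamma\leq1$ and $d\geq\max\{1,\fat_\gamma(\F)\}$, then for all $m\geq1$,
\[
\log_2N(\F,4\gamma,m)\leq C_0\,d\ln^2(2m/\gamma).
\]
\end{them}

The second tool is the classical double sampling argument, in the form with a
tolerance that is used for function classes \cite{ab,hks}.

\begin{prop}\label{net}
Let $\mu$ be a finitely supported probability measure, $f\in\F$,
$\alpha,\beta>0$ and $n\geq8/\beta$. Draw $V\sim\mu^n$. The probability that
some $h\in\F$ satisfies both
\[
|h-f|\leq\alpha\text{ on }V\qquad\text{and}\qquad\mu\{|h-f|>3\alpha\}>\beta
\]
is at most $2N(\F,\alpha,2n)\,2^{-\beta n/2}$.
\end{prop}

\begin{proof}
Draw an independent $V'\sim\mu^n$. Given $V$ and such an $h$, Chebyshev's
inequality shows that, with probability at least $1/2$, at least $\beta n/2$
entries of $V'$ satisfy $|h-f|>3\alpha$. Condition on the $2n$ points, fix an
$\alpha$-cover of $\F$ on them, and exchange the $i$-th entries of $V$ and $V'$
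with probability $1/2$, independently for each $i$. The event just described
requires a member $\tilde h$ of the cover for which $|\tilde h-f|>2\alpha$ holds
at no entry of $V$ and at $\beta n/2$ or more entries of $V'$. For each
$\tilde h$, this has probability at most $2^{-\beta n/2}$.
\end{proof}

\section{The Sample Compression Model}

A \emph{message} consists of a finite sequence of points of $X$ and a finite
string of bits. Its length is the sum of their lengths.

\begin{defin}\label{scheme}
A \emph{compression scheme of size $s$ and accuracy $\epsilon$} for $\F$ is a map
$\rho$ from messages to functions $X\to\unit$ with the following property. For
every nonempty finite $S\subseteq X$ and every $f\in\F$, there is a message $M$
of length at most $s$, all of whose points lie in $S$, such that
\[
|\rho(M)(x)-f(x)|\leq\epsilon\qquad\text{for every }x\in S.
\]
\end{defin}

No labels are stored, so the definition also covers samples with arbitrary
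labels: one compresses a member of $\F$ that fits them well. To store a set
instead of a sequence, fix a linear order on $X$ and spend $O(\log s)$ more bits
per point.

For concept classes of VC dimension $d$, Floyd and Warmuth \cite{fw} asked
whether size $O(d)$ is possible. Cai et al.\ \cite{cai} obtain $O(d^2\log^2d)$.
For function classes, the closest results are the following.

\begin{enumerate}
\item Hanneke, Kontorovich and Sadigurschi \cite{hks} obtain accuracy $\epsilon$
with size $dd^*$, up to logarithmic factors. Here $d$ and $d^*$ are the Fat
Shattering dimensions of $\F$ and of its dual class at scales proportional to
$\epsilon$, and $d^*$ can be exponential in $d$. The later schemes of
\cite{ahks,aiyer} also contain the dual dimension.
\item Attias, Hanneke and Ramaswami \cite{ahr} reduce the problem to concept
classes when the pseudo-dimension is finite, so that \cite{cai} applies. They ask
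for an analogue with the Fat Shattering dimension. The pseudo-dimension is
already infinite for the convex hull of the indicators of half-lines.
\item Zhang, Yang and Wang \cite{zyw} remove the dual dimension when only the
\emph{average} loss on the sample must be small. They leave open the case of
accuracy at every sample point, which is the one considered here.
\end{enumerate}

\section{Compression of a Function Class}

\subsection{Dictionaries}

Instead of one member of $\F$, we approximate a random member. This is what will
allow us to take convex hulls later.

\begin{defin}
Let $s$ be a positive integer. An \emph{$(\epsilon,\delta)$-dictionary of size
$s$} for $\F$ assigns to each $T\in X^s$ a nonempty set $H(T)$ of at most $2^s$
functions $X\to\unit$, with the following property. For every nonempty finite
$S\subseteq X$ and every finitely supported probability measure $\nu$ on $\F$,
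there are $T\in S^s$ and a random pair $(f,h)$, with $f\sim\nu$ and $h\in H(T)$,
such that
\[
\Prob\bigl(|h(x)-f(x)|>\epsilon\bigr)\leq\delta\qquad\text{for every }x\in S.
\]
We write $s(\F,\epsilon,\delta)$ for the least size of such a dictionary.
\end{defin}

The assignment $H$ is fixed before $S$ and $\nu$ are given, and one $T$ must
serve all the points of $S$. A dictionary can be regarded as having any larger
size, by ignoring the last entries of $T$.

\subsection{Main Result}

\begin{them}\label{main}
Let $\F$ be a function class, let $0<\gamma\leq1$, and let
$d\geq\max\{1,\fat_\gamma(\F)\}$ be finite. Then $\F$ has a compression scheme of
\[
\text{size}\quad Cd^2\ln^5(3d/\gamma)\qquad\text{and accuracy}\quad
C\gamma d\ln^2(3d/\gamma).
\]
\end{them}

\begin{cor}\label{growth}
Let $0<\epsilon\leq1$.
\begin{enumerate}
\item If $\fat_\gamma(\F)\leq D\ln(A/\gamma)$ for all $\gamma\leq1$, where
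$D\geq1$ and $A\geq e$, then accuracy $\epsilon$ is attained with size
$CD^2\ln^7(DA/\epsilon)$.
\item If $\fat_\gamma(\F)\leq D\gamma^{-p}$ for all $\gamma\leq1$, where
$D\geq1$ and $0\leq p<1$, then accuracy $\epsilon$ is attained with size
$a\,(D\epsilon^{-p})^{2/(1-p)}\ln^a(3D/\epsilon)$, where $a$ depends only on $p$.
\end{enumerate}
\end{cor}

The first case includes the VC-type classes of empirical process theory, whose
$L_2$ covering numbers are bounded by a polynomial in $1/\gamma$, uniformly over
all measures. Our proof does not use the theorem of \cite{cai}. For concept
classes it gives nothing beyond that theorem, and we claim no novelty in that
case.

Theorem \ref{main} follows from two lemmas. The first produces a dictionary.

\begin{lemma}\label{key}
Let $0<\gamma,\delta\leq1$, let $d\geq\max\{1,\fat_\gamma(\F)\}$ be finite, and
put $\ell=\ln(3d/(\gamma\delta))$. If $\epsilon\geq C\gamma d\ell^2/\delta$, then
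\[
s(\F,\epsilon,\delta)\leq Cd^2\ell^5/\delta^3.
\]
\end{lemma}

The second turns a dictionary into a scheme.

\begin{lemma}\label{decode}
The class $\F$ has a compression scheme of accuracy $\epsilon$ and size
$15\,s(\F,\epsilon,1/4)$.
\end{lemma}

\subsection{Proofs}

The idea for Lemma \ref{key} is as follows. If no $T$ works, then a typical
function can be changed at a new point while its values at the earlier points are
almost preserved. Repeating this creates more patterns than Theorem \ref{cover}
allows. The difficulty is that one change might spoil the points needed for the
later ones. We therefore draw new points from a measure that also describes all
the later rounds, and confine each change to a set that is small for this
measure.

\begin{proof}[Proof of Lemma \ref{key}]
Set
\[
\alpha=4\gamma,\quad L=\left\lceil\frac{C_1d\ell^2}{\delta}\right\rceil,\quad
\beta=\frac{\delta}{8L},\quad g=\left\lceil\frac1\beta\right\rceil,\quad
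n=Lg,\quad\eta=\frac{\alpha}{2L},
\]
and let $\Lambda=\log_2N(\F,\alpha,2n)$. Since $n\leq9L^2/\delta$, Theorem
\ref{cover} gives $\Lambda=O(d(\ell+\ln C_1)^2)$. We fix $C_1$ so large that
$\Lambda\leq\delta L/4$ and $L/4\geq\log_2(16/\delta)$, and we take $C\geq24C_1$
in the hypothesis. As $\beta n\geq L\geq8$, we then have
\begin{equation}\label{par}
\Lambda\leq\frac{\delta L}{4},\qquad
2\cdot2^{\Lambda}\cdot2^{-\beta n/2}\leq\frac\delta8,\qquad
3\alpha L\leq\epsilon.
\end{equation}

For each $T\subseteq X$ with $|T|\leq2n$, partition $\F$ according to the vector
$(\lfloor f(x)/\eta\rfloor)_{x\in T}$. Let $H(T)$ consist of one arbitrary
\emph{representative} from each part. A function and its representative differ
by at most $\eta$ on $T$, and $|H(T)|\leq(1+1/\eta)^{2n}$.

Fix $S$ and $\nu$. We show that some nonempty $T\subseteq S$ with $|T|\leq2n$
admits the required random pair. Listing $T$ with repetitions then gives a
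dictionary of size $2n\lceil\log_2(1+1/\eta)\rceil=O(d^2\ell^5/\delta^3)$.
Suppose, for a contradiction, that no such $T$ exists.

\medskip\noindent\emph{Step 1: a hard measure for each $T$.}
As in \cite{my}, we use the minimax theorem. Consider the finite game in which
one player chooses a map $\phi:\mathrm{supp}\,\nu\to H(T)$, the other chooses
$x\in S$, and the first pays $\nu\{f:|\phi(f)(x)-f(x)|>\epsilon\}$. A mixed
strategy of the first player defines a random pair $(f,\phi(f))$. So the value of
the game exceeds $\delta$, and there is a probability measure $\lambda_T$ on $S$
with
\begin{equation}\label{hard}
\E_{f\sim\nu}\,\min_{h\in H(T)}\lambda_T\{|h-f|>\epsilon\}>\delta.
\end{equation}

\medskip\noindent\emph{Step 2: measures that describe the later rounds.}
A \emph{block} is an element of $S^g$. A \emph{history} of length $j\leq L$ is a
sequence $U=(B_1,\ldots,B_j)$ of blocks. In set-theoretic expressions, sequences
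stand for the sets of points that occur in them.

By downward induction on $j$, we define for each history $U$ a measure $m_U$ on
$S$ of total mass $L-j$. For $j=L$, let $m_U=0$. For $j<L$, the map
\[
\mu\longmapsto\frac{1}{L-j}\Bigl(\E_{V\sim\mu^n}\lambda_{U\cup V}
+\E_{B\sim\mu^g}m_{(U,B)}\Bigr)
\]
is well defined because $|U\cup V|\leq2n$. It maps the simplex of probability
measures on $S$ continuously into itself, so by Brouwer's theorem it has a fixed
point $\mu_U$. Put
\[
\tau_U=\E_{V\sim\mu_U^n}\lambda_{U\cup V},\qquad
m_U=(L-j)\mu_U=\tau_U+\E_{B\sim\mu_U^g}m_{(U,B)}.
\]

Now generate a random history. Let $U_0$ be empty, draw
$B_{j+1}\sim\mu_{U_j}^g$, and set $U_{j+1}=(U_j,B_{j+1})$. Unfolding the last
identity gives, for $i<L$,
\begin{equation}\label{future}
\E\Bigl[\,\sum_{j=i}^{L-1}\tau_{U_j}\Bigm|U_i\Bigr]=m_{U_i}\leq L\mu_{U_i}.
\end{equation}
In particular, $\tau_{U_i}\leq L\mu_{U_i}$.

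\medskip\noindent\emph{Step 3: a random walk in $\F$.}
For $f,h\in\F$, write
\[
W(f,h)=\{x\in S:|h(x)-f(x)|>3\alpha\}.
\]
Let $U$ be a history of length less than $L$. Call $h$ a \emph{variant} of $f$ at
$U$ if $|h-f|\leq\eta$ on $U$ and $\mu_U(W(f,h))\leq\beta$. Let $Y(U,f)$ be the
union of the sets $W(f,h)$ over all variants.

If $\mu_U(Y(U,f))<\beta$, put $A(U,f)=\emptyset$. Otherwise, select variants one
at a time until the union $A(U,f)$ of their sets $W(f,h)$ first has measure at
least $\beta$. In both cases,
\begin{equation}\label{small}
\mu_U(A(U,f))\leq2\beta.
\end{equation}
These selections are fixed in advance for every pair $(U,f)$.

Take $f_0\sim\nu$ and $L$ fair coins, independent of each other and of the
blocks. Given $f_j$, where $j<L$, write $A_j=A(U_j,f_j)$ and $Y_j=Y(U_j,f_j)$. We
say that round $j$ is a \emph{fork} if $B_{j+1}$ meets $A_j$. At a fork, choose
by a fixed rule a selected variant $h$ for which $W(f_j,h)$ meets $B_{j+1}$, and
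let the coin of this round decide whether $f_{j+1}=h$ or $f_{j+1}=f_j$. In every
other round, $f_{j+1}=f_j$. Let $Z$ be the number of forks.

\medskip\noindent\emph{Step 4: there are few forks.}
Condition on $f_0$ and on all the blocks. The possible runs of the walk form a
binary tree that branches at the forks. If two runs first separate in round $j$,
then their functions $f_{j+1}$ differ by more than $3\alpha$ at some point of
$B_{j+1}$. Each later round moves the value at that point by at most $\eta$ in
each run. So their final functions differ there by more than
$3\alpha-2L\eta=2\alpha$.

Since $|U_L|\leq n$, the tree has at most $2^\Lambda$ leaves. A leaf reached
through $t$ forks has probability $2^{-t}$. The conditional expectation of $Z$ is
therefore the entropy, in bits, of the leaf, which is at most $\Lambda$. By
(\ref{par}),
\begin{equation}\label{few}
\E Z\leq\delta L/4.
\end{equation}

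\medskip\noindent\emph{Step 5: there are many forks.}
Put $D_j=A_0\cup\ldots\cup A_{j-1}$. On $S\setminus D_j$ we have
$|f_j-f_0|\leq3\alpha j$. The set $A_i$ is determined by $U_i$, $f_0$ and the
coins, so given $U_i$ it is independent of the later blocks. By (\ref{future})
and (\ref{small}),
\begin{equation}\label{damage}
\sum_{j<L}\E\,\tau_{U_j}(D_j)
\leq\sum_{i<L}\E\sum_{i<j<L}\tau_{U_j}(A_i)
\leq L\cdot2\beta L=\frac{\delta L}{4}.
\end{equation}

Fix $j<L$. Given $U_j$, draw $V\sim\mu_{U_j}^n$ independently of everything else.
Let $T=U_j\cup V$, and let $h\in H(T)$ be the representative of $f_j$. Since
$f_0$ is independent of $T$, inequality (\ref{hard}) gives
\[
\E\,\lambda_T\{|h-f_0|>\epsilon\}>\delta.
\]
Outside $D_j\cup W(f_j,h)$ we have $|h-f_0|\leq3\alpha(j+1)\leq\epsilon$. Also
$|h-f_j|\leq\eta\leq\alpha$ on $T$. Apply Proposition \ref{net} conditionally on
$U_j$ and $f_j$. By (\ref{par}), except with probability $\delta/8$, the function
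$h$ is a variant of $f_j$ at $U_j$, and then $W(f_j,h)\subseteq Y_j$. The sets
$D_j$ and $Y_j$ do not depend on $V$, so averaging over $V$ yields
\[
\delta<\frac\delta8+\E\,\tau_{U_j}(D_j)+\E\,\tau_{U_j}(Y_j).
\]
If $A_j=\emptyset$, then $\tau_{U_j}(Y_j)\leq L\beta=\delta/8$. Hence
$\E\,\tau_{U_j}(Y_j)\leq\delta/8+\Prob(A_j\neq\emptyset)$. Summing over $j$ and
using (\ref{damage}), we obtain
\[
\sum_{j<L}\Prob(A_j\neq\emptyset)>\frac{\delta L}{2}.
\]
Given $U_j$ and $f_j$, a nonempty $A_j$ has measure at least $\beta$, so
$B_{j+1}$ meets it with probability at least $1-(1-\beta)^g>1/2$. Therefore
$\E Z>\delta L/4$, which contradicts (\ref{few}).
\end{proof}

The second lemma uses the multiplicative updates of Littlestone's Winnow
algorithm \cite{lit}.

\begin{proof}[Proof of Lemma \ref{decode}]
Let $s=s(\F,\epsilon,1/4)$, and fix $S$ and $f$. Apply the dictionary to the
point mass at $f$. We obtain $T\in S^s$ and a probability measure $\pi$ on $H(T)$
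such that
\[
\pi\{h:|h(x)-f(x)|\leq\epsilon\}\geq3/4\qquad\text{for every }x\in S.
\]
Give each $h\in H(T)$ weight $1$. For the current weights, let $M(x)$ be the
smallest weighted median of the values $h(x)$. Repeat the following as long as
some $x\in S$ has $|M(x)-f(x)|>\epsilon$.
\begin{itemize}
\item If $M(x)>f(x)+\epsilon$, record $x$ and the bit $0$, and double the weight
of every $h$ with $h(x)<M(x)$.
\item If $M(x)<f(x)-\epsilon$, record $x$ and the bit $1$, and double the weight
of every $h$ with $h(x)>M(x)$.
\end{itemize}
In each step, the doubled set carries at most half of the total weight and has
$\pi$-measure at least $3/4$. After $t$ steps, some $h$ has therefore been
doubled at least $3t/4$ times, and $2^{3t/4}\leq2^s(3/2)^t$. So the process stops
after at most $7s$ steps.

The message consists of $T$, followed by the recorded points, together with the
recorded bits. From it one can repeat the updates and recover the final function
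$M$, which is within $\epsilon$ of $f$ on $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{key} with $\delta=1/4$, and then Lemma \ref{decode}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{growth}]
Use Theorem \ref{main}, with the assumed bound on $\fat_\gamma(\F)$ as $d$. In
the first case, take $\gamma=(\epsilon/(DA))^b$ for a large absolute constant
$b$. In the second, define $\gamma$ by
$\gamma^{1-p}=\epsilon/(bD\ln^2(3D/\epsilon))$, with $b$ large in terms of $p$.
In both cases the accuracy is at most $\epsilon$ and the size is as stated.
\end{proof}

There are at most $(m+3)^s$ messages of length at most $s$ on $m$ points. So a
scheme of size $s$ and accuracy $\epsilon$ gives
$\ln N(\F,\epsilon,m)\leq s\ln(m+3)$. For the classes in Corollary \ref{growth},
this is an analogue of Sauer's Lemma with a single logarithm of $m$ and a
polynomial coefficient. The general bound of Rudelson and Vershynin \cite{rv} has
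a higher power of the logarithm, and the single logarithm in \cite{aiyer} is
obtained through the dual dimension.

\section{Compression of a Composition Function Class}

\subsection{Constructions and result}

A \emph{continuous logic connective} is a continuous function
$u:\unit^k\to\unit$. We say that it has \emph{modulus} $\omega$ if
$\max_i|a_i-b_i|\leq\omega(\epsilon)$ implies $|u(a)-u(b)|\leq\epsilon$. As in
\cite{duan}, the class $u(\F_1,\ldots,\F_k)$ consists of the functions
$x\mapsto u(f_1(x),\ldots,f_k(x))$ with $f_i\in\F_i$. We write $\conv(\F)$ for
the set of finite convex combinations of members of $\F$.

We also allow online learnable classes as ingredients. Consider a complete binary
tree whose internal nodes carry pairs $(x,c)\in X\times\mathbb{R}$. It is
$\gamma$-shattered by $\F$ if every path from the root to a leaf has some
$f\in\F$ with $f(x)\geq c+\gamma$ at its right turns and $f(x)\leq c-\gamma$ at
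its left turns. The supremum of the depths of such trees is the \emph{sequential
Fat Shattering dimension} $\sfat_\gamma(\F)$ \cite{rst}.

Fix $0\leq p<1$, $q\geq1$ and $D\geq2$. A class has \emph{level $0$} if
$\fat_\gamma\leq D\gamma^{-p}$ for all $\gamma\leq1$, or if
$\sfat_\gamma\leq D\gamma^{-q}$ for all $\gamma\leq1$. It has \emph{level $t+1$}
if it is the convex hull of a class of level at most $t$, or if it is obtained
from at most $D$ such classes by a connective with modulus $(\epsilon/D)^q$.

\begin{them}\label{closure}
For $0<\epsilon\leq1$, every class of level $t$ has a compression scheme of
accuracy $\epsilon$ and size $(D/\epsilon)^a$, where $a$ depends only on $p$, $q$
and $t$.
\end{them}

The theorem rests on three rules for dictionaries.

\begin{lemma}\label{rules}
Let $0<\epsilon,\delta\leq1$.
\begin{enumerate}
\item If $u$ has modulus $\omega$, then
$s(u(\F_1,\ldots,\F_k),\epsilon,\delta)\leq
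\sum_{i=1}^ks(\F_i,\omega(\epsilon),\delta/k)$.
\item $s(\conv(\F),\epsilon,\delta)\leq
\lceil2\epsilon^{-2}\ln(4/\delta)\rceil\,s(\F,\epsilon/4,\epsilon\delta/8)$.
\item $s(\F,\epsilon,\delta)\leq
(1+\sfat_{\epsilon/3}(\F)/\delta)\,\lceil\log_2(1+3/\epsilon)\rceil$.
\end{enumerate}
\end{lemma}

\subsection{Proofs}

The second rule uses Maurey's sampling argument \cite{pisier}. The third uses the
standard optimal algorithm of online learning \cite{lit,rst}.

\begin{proof}[Proof of Lemma \ref{rules}]
(1) Let $H_i$ be the dictionaries for the classes $\F_i$. For a concatenation
$T=(T_1,\ldots,T_k)$, put $H(T)=u(H_1(T_1),\ldots,H_k(T_k))$. Write a random
member of the composition class as $u(f_1,\ldots,f_k)$, fixing one representation
of each function in the support. Apply $H_i$ to the law of $f_i$, which gives
$T_i$ and a conditional law of $h_i$ given $f_i$. Draw the $h_i$ independently
given $(f_1,\ldots,f_k)$. For each $x\in S$, with probability at least
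$1-\delta$, we have $|h_i(x)-f_i(x)|\leq\omega(\epsilon)$ for all $i$. The two
compositions then differ at $x$ by at most $\epsilon$.

\smallskip
(2) Let $H$ be an $(\epsilon/4,\epsilon\delta/8)$-dictionary of size $s$ for
$\F$, and let $m=\lceil2\epsilon^{-2}\ln(4/\delta)\rceil$. The new list consists
of the averages of $m$ members of $H(T)$, so it has at most $2^{ms}$ elements.

Given a random $\bar f\in\conv(\F)$, draw $f\in\F$ according to the coefficients
of $\bar f$, so that $\E[f\mid\bar f]=\bar f$. Apply $H$ to the law of $f$, and
draw $h$ given $f$. Fix $x\in S$. By Markov's inequality, with probability at
least $1-\delta/2$ over $\bar f$,
\[
\Prob\bigl(|h(x)-f(x)|>\epsilon/4\bigm|\bar f\,\bigr)\leq\epsilon/4.
\]
In that case $|\E[h(x)\mid\bar f]-\bar f(x)|\leq\epsilon/2$. Let $\bar h$ be the
average of $m$ copies of $h$, independent given $\bar f$. By Hoeffding's
inequality, $\bar h(x)$ is within $\epsilon/2$ of $\E[h(x)\mid\bar f]$ except
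with probability $2e^{-m\epsilon^2/2}\leq\delta/2$. So $(\bar f,\bar h)$ is the
required pair.

\smallskip
(3) Let $\gamma=\epsilon/3$, and suppose that $d=\sfat_\gamma(\F)$ is finite. For
a nonempty $\G\subseteq\F$ and $x\in X$, call an integer $j$ \emph{full} if
$\{f\in\G:\lfloor f(x)/\gamma\rfloor=j\}$ is nonempty and has the same sequential
dimension as $\G$. Two full integers $j<j'$ differ by at most $2$. Otherwise
their trees, joined under the root $(x,(j+2)\gamma)$, would form a deeper tree
shattered by $\G$. Let $h_\G(x)=j\gamma$ for the least full $j$, and let
$h_\G(x)=0$ if there is none. If $f\in\G$ and $|f(x)-h_\G(x)|>\epsilon$, then
$\lfloor f(x)/\gamma\rfloor$ is not full.

Let $\G(f,T)$ be the set of members of $\F$ with the same rounded values
$\lfloor\,\cdot\,/\gamma\rfloor$ as $f$ on $T$, and put
$H(T)=\{h_{\G(f,T)}:f\in\F\}$. Given $S$ and $\nu$, start with one arbitrary
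point of $S$. Append $x\in S$ to $T$ whenever
\[
\nu\{f:|f(x)-h_{\G(f,T)}(x)|>\epsilon\}>\delta.
\]
Each addition lowers $\E\,\sfat_\gamma(\G(f,T))$ by more than $\delta$. The
process therefore stops with at most $k=1+\lfloor d/\delta\rfloor$ points, and
repeating a point brings the length to exactly $k$. Finally,
$|H(T)|\leq(1+3/\epsilon)^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{closure}]
We show by induction on the level that
$s(\F,\epsilon,\delta)\leq(D/(\epsilon\delta))^b$ for all
$0<\epsilon,\delta\leq1$, with $b$ depending only on $p$, $q$ and $t$. Constant
factors can be absorbed into $b$ because $D\geq2$.

If $\fat_\gamma(\F)\leq D\gamma^{-p}$, apply Lemma \ref{key} with
$d=D\gamma^{-p}$ and $\gamma=(\epsilon\delta/D)^{b'}$. Since $p<1$, its
hypothesis holds when $b'$ is large in terms of $p$. The other classes of level
$0$ are covered by rule (3). Rules (1) and (2) preserve a bound of this form.
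Lemma \ref{decode} completes the proof.
\end{proof}

\begin{example}
Let $\mathcal{C}$ be a concept class of VC dimension $d\geq1$, viewed as a class
of indicator functions. Then $\fat_\gamma(\mathcal{C})\leq d$ at every scale.
Lemma \ref{key}, rule (2) and Lemma \ref{decode} give $\conv(\mathcal{C})$ a
scheme of accuracy $\epsilon$ and size
\[
Cd^2\epsilon^{-5}\ln^5(3d/\epsilon).
\]
In particular, a sample that some weighted vote over $\mathcal{C}$ classifies
with a fixed positive margin can be recovered exactly from a message of length
$O(d^2\ln^5(3d))$, however many voters there are.
\end{example}

\begin{example}
Consider neural networks whose first layer is drawn from $\mathcal{C}$ and whose
other units have the form $\sigma(\sum_iw_if_i)$. Here
$\sigma:\mathbb{R}\to\unit$ is a fixed $1$-Lipschitz function, the $f_i$ belong
to the preceding layer, and $\sum_i|w_i|\leq W$. Such a unit equals
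$\sigma(W(c_1g_1-c_2g_2))$, where $c_1,c_2\in\unit$ are constants and $g_1,g_2$
are convex combinations from the preceding layer. Each layer thus costs one
convex hull and one Lipschitz connective. At any fixed depth, these networks have
schemes of size polynomial in $d$, $W$ and $1/\epsilon$, whatever their width.
\end{example}

\section{The Role of the Growth Condition}

The proof of Lemma \ref{key} works for every choice of representatives. It loses
a factor of about $d$ between scale and accuracy, because the walk may drift by
$3\alpha$ in each round. The next proposition shows that, for arbitrary
representatives, this factor cannot be replaced by any constant.

\begin{prop}\label{barrier}
For every $0<\gamma\leq1$ there is $C_\gamma$ such that, for every $k\geq2$, some
class $\F$ on a finite set $X$ has the following properties.
\begin{enumerate}
\item The zero function belongs to $\F$, and $\fat_\gamma(\F)\leq C_\gamma\ln k$.
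\item For every $T\subseteq X$ with $|T|\leq k$, there is $z\in X$ such that each
$f\in\F$ agrees on $T$ with some $f'\in\F$ satisfying $f'(z)=1$.
\end{enumerate}
\end{prop}

In this class, all the representatives in $H(T)$ can be chosen to equal $1$ at
$z$. Approximating the zero function on $X$ from these lists then requires more
than $k$ points, and $k$ is exponential in $\fat_\gamma(\F)$. For a concept class
of VC dimension $d\geq1$ containing the zero function, the proof of Lemma
\ref{key} shows instead that property (2) forces $k\leq Cd^2\ln^4(3d)$.

We need a theorem of Anbalagan et al.\ \cite{digraph}: \emph{for all $k$ and $r$,
there is a finite directed graph with no directed cycle of length at most $r$, in
which every set of at most $k$ vertices has a common in-neighbour.} We also
average balls of geometrically growing radii, a device that we recall from the
counterexamples to entropy duality \cite{duality}.

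\begin{proof}
Let $R=\lceil1/\gamma\rceil$ and $r=2^R$, and take such a graph. Let $X$ be the
set of complete ordered $k$-ary trees of depth $r$ whose nodes are labelled by
vertices, with an arc from the label of each node to the label of each of its
children. Such trees exist, as one sees by labelling from the leaves upwards.

For $0\leq j\leq r$, write $x\to_ja$ if the subtree of $x$ at some node of depth
$j$ equals the tree $a$ cut off at depth $r-j$. Three facts follow from the
definitions.
\begin{enumerate}
\item[(a)] If $x\to_iy$, $y\to_ja$ and $i+j\leq r$, then $x\to_{i+j}a$.
\item[(b)] We never have $x\to_jx$ with $1\leq j\leq r$, since the labels would
form a short closed walk.
\item[(c)] For any $x_1,\ldots,x_k\in X$ there is $z\in X$ with $z\to_1x_i$ for
all $i$. Indeed, cut the $x_i$ off at depth $r-1$ and join them under a common
in-neighbour of their root labels.
\end{enumerate}
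Put $B(a,\rho)=\{x:x\to_ja\text{ for some }j\leq\rho\}$ and $\rho_i=2^{i-1}-1$.
Call a chain $A_1\subseteq\ldots\subseteq A_R$ of subsets of $X$
\emph{admissible} if $A_R$ has a linear order such that $a'\in B(a,\rho_i+1)$
whenever $a,a'\in A_i$ and $a$ precedes $a'$. Let $\F$ consist of the functions
\[
f=\frac1R\sum_{i=1}^R\chi_{L_i},\qquad L_i=\bigcup_{a\in A_i}B(a,\rho_i),
\]
over all admissible chains. The chain of empty sets gives the zero function.

To prove (2), use (c) to choose $z$ with $z\to_1x$ for all $x\in T$. By (a) and
(b), the ball $B(z,\rho_R)$ misses $T$. Given an admissible chain, set
\[
A_i'=\{a\in A_i:B(a,\rho_i)\cap T\neq\emptyset\}\cup\{z\},
\]
and place $z$ last. These sets are nested. If $B(a,\rho_i)$ meets $T$, then
$z\in B(a,\rho_i+1)$ by (a), so the new chain is admissible. Its function agrees
with the old one on $T$ and equals $1$ at $z$.

To prove the bound in (1), fix an admissible chain. For $i<R$, let
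$M_i=B(a_i,\rho_{i+1})$, where $a_i$ is the first element of $A_i$, and let
$M_i=\emptyset$ if $A_i=\emptyset$. Since $\rho_{i+1}=2\rho_i+1$, admissibility
and (a) give $L_i\subseteq M_i\subseteq L_{i+1}$. Hence the function
$\tilde f=\frac1R\sum_{i<R}\chi_{M_i}$ satisfies
$0\leq f-\tilde f\leq1/R\leq\gamma$.

The set $\{x:x\to_ja\}$ depends only on $a$ cut off at depth $r-j$, and each $x$
lies in at most $k^j$ such sets. For fixed $j$, these sets therefore have at most
$nk^r$ nonempty traces on any $n$ points. So the functions $\tilde f$ have at
most $(nk^r+1)^{R(r+1)}$ restrictions to those points. If the points are
$\gamma$-shattered, functions realizing different sign vectors give different
restrictions of $\tilde f$. Thus $2^n\leq(nk^r+1)^{R(r+1)}$, which gives
$n\leq C_\gamma\ln k$.
\end{proof}

\section{Open Questions}

Proposition \ref{barrier} restricts our method only. It is not a lower bound for
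compression schemes, since a scheme may choose its lists in any way it likes. The
main question is whether there is an absolute constant $c>0$ such that every
class has a scheme of accuracy $\epsilon$ and size polynomial in
$\fat_{c\epsilon}(\F)$ and $1/\epsilon$.

A weaker question is whether polynomial size is possible whenever
$\fat_\gamma(\F)\leq D\gamma^{-p}$ for some fixed $p$. Corollary \ref{growth}
answers it for $p<1$. For larger $p$, we know the answer only for the classes in
Theorem \ref{closure}.

Finally, any exponent below $2$ in Theorem \ref{main} would improve the bound of
\cite{cai} for concept classes.

\section{Conclusion}

A function class with Fat Shattering dimension $d$ at scale $\gamma$ can be
compressed to size $d^2$ with error $\gamma d$ at every sample point, up to
logarithmic factors and without any dependence on its dual class. The
dictionaries behind this result are preserved by continuous logic connectives and
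by convex hulls. They give polynomial schemes for classes whose dimension grows
at most like $\gamma^{-p}$ with $p<1$, and for the classes built from these by a
bounded number of layers of H\"older connectives and convex hulls.

\end{document}
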